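# Dimension-free ℓ²-gain of Model-based Event-triggered Try-once-discard Protocols below Entropy One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear plants whose scalar sensors share a network that carries at most one measurement per sampling time. Access is governed by a model-based event-triggered try-once-discard protocol, under which the sensor farthest from its predicted value transmits. Measurement noise and output prediction error are measured in the maximum norm over sensors and the ℓ²-norm over time. For every detectable plant with topological entropy $h<1/2$, a switching observer attains any gain larger than $2/(1-\sqrt{2h})$, whatever the number of sensors and the state dimension. No such bound holds for schedules fixed in advance. For every fixed $h$, an adaptive observer attains a gain polynomial in the number of unstable modes. The constant $1/2$ is sharp for observers that correct only the measured coordinate: for each $h>1/2$, their gains are unbounded over a family of plants with entropy $h$.

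## I. Introduction

When many sensors share one network, a protocol must decide which of them transmits. The Round-Robin protocol follows a fixed order, whereas the Try-Once-Discard (TOD) protocol serves the node with the largest error [2]. A basic question is how fast the network must be for the loop to perform almost as if it were absent. In the emulation approach [3], [4], the TOD protocol with $n_y$ nodes enters through the contraction factor $\sqrt{(n_y-1)/n_y}$, so the guaranteed transmission interval shrinks as nodes are added.

For linear plants, sharper conditions are available as matrix inequalities [5]–[8], including conditions for observer design [6], [8]. Wakaiki [1] combined the TOD protocol with event triggering. He used the fact that the transmitted error bounds all the others to build adaptive controllers and to estimate their ℓ²-gain from measurement noise. He left three topics open: the number of transmissions saved, co-design, and a model-based version. These conditions are tested plant by plant and do not identify a property of the plant that makes them feasible.

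For quantized and capacity-limited channels, the deciding property is the topological entropy $h$ [9]–[11]. In particular, Qiu, Gu, and Chen [11] characterize by $h$ the total capacity that must be allocated among parallel channels. A TOD network offers no such allocation, since the noise influences which node is served.

In this paper, we show that entropy nevertheless governs the model-based event-triggered TOD protocol. We assume a known detectable plant, scalar nodes, and a lossless broadcast network, and we measure noise and error in the maximum norm over sensors.

1. If $h<1/2$, any ℓ²-gain above $2/(1-\sqrt{2h})$ is attained. Consequently, every controller can be run over the network with its noise gain multiplied by at most that gain. For a continuous-time plant with a detectable discretization, the condition is that the transmission interval be below $1/(2\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda)$.
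2. If the noise is bounded and the trigger threshold is at least twice this bound, a suitably tuned observer uses a long-run fraction $O(h)$ of the slots.
3. For arbitrary $h$, a gain polynomial in the number $n$ of unstable modes is attained, independently of $n_y$.
4. For each $h>1/2$, there are plants on which every *local* observer, meaning one that corrects only the measured coordinate, has gain at least $n^{c/\ln\ln n}$. Our observers are local on these plants.

Triggering on the residual of a shared estimator is taken from event-based estimation [12], and the S-procedure treatment of silent nodes from [1], [5]–[7]. We prove that the resulting inequalities are feasible by equalizing the multipliers, in the spirit of optimal experimental design [13]. Results 3 and 4 are guided by the cup game [14], [15], in which a greedy player repeatedly empties the fullest cup. Here the cups must be replaced by directions of an ellipsoid, and the adversary of that game must be realized by a time-invariant plant.

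Section II formulates the problem. Section III contains the upper and lower bounds, Section IV evaluates them for a batch reactor, and Section V concludes.

*Notation.* The set of nonnegative integers is $\mathbb Z_+$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\preceq$ for the order of symmetric matrices, and $\ln^+t:=\max\{\ln t,0\}$. For a sequence $v$,
$$\|v\|_N:=\Big(\sum_{k=0}^N\|v[k]\|_\infty^2\Big)^{1/2}.$$

## II. Problem Statement

Consider the plant
$$x[k+1]=Ax[k]+Bu[k],\qquad y[k]=Cx[k]+w[k],\qquad z[k]=Fx[k],\tag{1}$$
where $(A,C)$ is detectable, $w$ is the noise, and $z$ is the performance signal. The rows of $C$ are $c_1,\dots,c_{n_y}$. Fixed sensor weights can be absorbed into $C$ and $w$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ of modulus at least one, with multiplicity, and assume $n\ge1$. Define
$$h:=\sum_{l=1}^n\ln|\lambda_l|,\qquad \theta_*:=n\big(1-\exp(-2h/n)\big)\le 2h.$$

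An *observer* computes $\hat x[k]$ from the inputs and transmissions before time $k$, starting from $\hat x[0]=0$. Each node knows its prediction $c_j\hat x[k]$, for instance by running copies of the observer and the controller on the broadcast data.

**Model-based event-triggered TOD protocol.** Given a threshold $\delta[k]\ge0$, set $r[k]:=y[k]-C\hat x[k]$ and $E[k]:=\|r[k]\|_\infty$.

1. If $E[k]\le\delta[k]$, nothing is transmitted.
2. Otherwise, one node $i$ with $|r_i[k]|=E[k]$ transmits $(i,y_i[k])$. Ties are broken arbitrarily. □

In contrast to [1], the reference is a prediction rather than the last released value, and two measurements are never sent together. Put
$$e[k]:=x[k]-\hat x[k],\qquad d[k]:=\|Ce[k]\|_\infty,\qquad \omega[k]:=\max\{\|w[k]\|_\infty,\delta[k]\}.$$
Since $r=Ce+w$, we have
$$d\le E+\|w\|_\infty\ \text{ at all times},\qquad d\le2\omega\ \text{ at silent times}.\tag{2}$$

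**Definition II.1 (Practical stability).** An observer is *practically stable* if there exist $\beta\ge0$ and $\sigma\in(0,1)$ such that every trajectory satisfies $\|e[k]\|\le\beta(\sigma^k\|x[0]\|+\max_{l\le k}\omega[l])$ for all $k$.

**Definition II.2 (ℓ²-gain).** An observer has *ℓ²-gain at most $\gamma$* if there exists $\beta\ge0$ such that
$$\|Ce\|_N\le\gamma\|\omega\|_N+\beta\|x[0]\|\tag{3}$$
for all $N$, $x[0]$, $u$, $w$, and $\delta$.

The constant $\beta$ may depend on the plant. For $\delta=0$, inequality (3) bounds the gain from $w$ to $Ce$.

**Reduction.** Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $C=[C_u\ C_s]$, where $A_u$ has the eigenvalues $\lambda_1,\dots,\lambda_n$. Our observers simulate the stable part without correction. Its error $e_s$ then decays exponentially, and $r=C_ue_u+(w+C_se_s)$. Treating $C_se_s$ as additional noise changes only $\beta$ and $\sigma$ in the two definitions. In constructing observers, we may therefore assume that
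$$A\in\mathbb R^{n\times n}\text{ has no eigenvalue in the open unit disk, and }(A,C)\text{ is observable}.\tag{4}$$

## III. Main Results

### A. Switching observer

For a probability vector $\pi\in\mathbb R^{n_y}$, let $G:=\sum_j\pi_jc_j^\top c_j$, so that $e^\top Ge\le d^2$. Given $\rho\in(0,1)$ and $\theta>0$, consider the conditions
$$Q\succ0,\qquad A^\top QA\preceq\rho^2(Q+G),\qquad c_j(Q+G)^{-1}c_j^\top\le\theta\quad\forall j.\tag{5}$$
By the Schur complement formula, these are LMIs in $(Q,\pi)$. For a solution and a scalar $g>0$, define the switching observer
$$\hat x[k+1]=A\big(\hat x[k]+g(Q+G)^{-1}c_i^\top r_i[k]\big)+Bu[k],\tag{6}$$
where $i$ is the transmitting node. The correction term is omitted at silent times.

**Theorem III.1.** *Consider the system of Section II, and suppose that $\theta_*<1$. For every $\gamma>2/(1-\sqrt{\theta_*})$, there is an observer of the form (6) that is practically stable and has ℓ²-gain at most $\gamma$. In particular, if $h<1/2$, this holds for every*
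$$\gamma>\frac{2}{1-\sqrt{2h}}.$$

The link between (5) and entropy is the following lemma, which holds for every $h$.

**Lemma III.2.** *Assume (4), and let $\rho,\varepsilon\in(0,1)$. There exist $Q\succ0$ and a probability vector $\pi$ such that*
$$A^\top QA=\rho^2(Q+G),\qquad \max_j c_j(Q+G)^{-1}c_j^\top\le\frac{n\big(1-\rho^2\exp(-2h/n)\big)}{1-\varepsilon}.$$

*Proof.* For a probability vector $p$, set $\pi_j:=(1-\varepsilon)p_j+\varepsilon/n_y$ and
$$X:=\sum_{m=0}^\infty\rho^{2m}(A^{-m})^\top GA^{-m},\qquad Q:=\rho^2A^{-\top}XA^{-1}=X-G.$$
The series converges by (4). Since every $\pi_j$ is positive and $(A,C)$ is observable, $X$ and $Q$ are positive definite. Thus $\sigma_j:=c_jX^{-1}c_j^\top$ and $\bar\sigma:=\sum_jp_j\sigma_j$ are continuous in $p$.

Following Nash [16], put $v_j:=\max\{\sigma_j-\bar\sigma,0\}$ and consider the map $p\mapsto(p+v)/(1+\sum_jv_j)$ of the simplex to itself. By Brouwer's theorem, it has a fixed point. At this point, some index $l$ has $p_l>0$ and $\sigma_l\le\bar\sigma$. Hence $p_l=p_l/(1+\sum_jv_j)$, which forces $v=0$. Therefore
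$$(1-\varepsilon)\max_j\sigma_j\le(1-\varepsilon)\bar\sigma\le\sum_j\pi_j\sigma_j=\operatorname{tr}(X^{-1}G)=n-\operatorname{tr}(X^{-1}Q).$$
The eigenvalues of $X^{-1}Q$ are positive, and their product is $\rho^{2n}\exp(-2h)$. The arithmetic–geometric mean inequality gives $\operatorname{tr}(X^{-1}Q)\ge n\rho^2\exp(-2h/n)$. ∎

*Proof of Theorem III.1.* 1. Set $s:=1-2/\gamma\in(\sqrt{\theta_*},1)$ and $\theta:=s^2$. By Lemma III.2, with $\rho$ close to $1$ and $\varepsilon$ close to $0$, the conditions (5) are feasible.

Let $V_k:=e[k]^\top Qe[k]$, and omit the argument $k$ from the signals. We have $e[k+1]=Af$, where $f=e-g(Q+G)^{-1}c_i^\top r_i$ if node $i$ transmits, and $f=e$ otherwise. By (5), $V_{k+1}\le\rho^2f^\top(Q+G)f$. At a transmission time,
$$r_ic_ie=r_i(r_i-w_i)\ge E(E-\|w\|_\infty).$$
Expanding the quadratic form, we obtain
$$\rho^{-2}V_{k+1}\le V_k+d^2+\begin{cases}-2gE(E-\|w\|_\infty)+g^2\theta E^2&\text{if a node transmits,}\\0&\text{otherwise.}\end{cases}\tag{7}$$

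2. Choose $g:=2/(s(1+s))$. Comparing coefficients shows that
$$\frac{(E+\omega)^2}{s}-2gE(E-\omega)+g^2s^2E^2=\frac{4\omega^2}{s(1-s)}-\frac{3+s}{s(1-s)}\Big(\frac{1-s}{1+s}E-\omega\Big)^2.$$
Since $d\le E+\omega$, the last term of (7) is at most $4\omega^2/(s(1-s))-d^2/s$ at transmission times. The same bound holds at silent times, because then $d\le2\omega$. Hence, for all $k$,
$$\rho^{-2}V_{k+1}\le V_k-\frac{1-s}{s}\big(d^2-\gamma^2\omega^2\big).$$
Summing over $k$ and taking square roots gives (3). Dropping the term in $d^2$ and iterating gives practical stability. ∎

The observer does not depend on the controller, so the two can be designed separately.

**Corollary III.3.** *Let $\theta_*$ and $\gamma$ be as in Theorem III.1. Suppose that a causal, possibly nonlinear, controller that receives all of $y$ achieves*
$$\Big(\sum_{k=0}^N\|z[k]\|^2\Big)^{1/2}\le\gamma_0\|w\|_N+\beta_0\|x[0]\|\qquad\forall N,\ x[0],\ w.$$
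*If it receives $C\hat x$ instead, the left-hand side is at most $\gamma\gamma_0\|\omega\|_N+(\beta_0+\gamma_0\beta)\|x[0]\|$.*

*Proof.* Since $C\hat x=Cx-Ce$, the trajectory is one of the network-free loop with noise $-Ce$. Apply (3). ∎

If $A=\exp(\tau A_c)$, then $h=\tau\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda$, where the sum runs over the eigenvalues of $A_c$. This gives the transmission interval stated in Section I.

With another choice of $g$, inequality (7) also counts transmissions.

**Theorem III.4.** *Consider the system of Section II with $\delta[k]=\delta>\bar w\ge\|w[k]\|_\infty$ for all $k$. Suppose that*
$$\theta_*\Big(\frac{\delta+\bar w}{\delta-\bar w}\Big)^2<R<1.$$
*Then there is an observer of the form (6) for which the number $T_N$ of transmissions before time $N$ and the error satisfy*
$$\limsup_{N\to\infty}\frac{T_N}{N}\le R,\qquad\limsup_{N\to\infty}\frac{\|Ce\|_N^2}{N}\le\frac{(\delta+\bar w)^2}{1-R}.$$

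*Proof.* Choose $\theta>\theta_*$ and $\mu\in(\bar w/\delta,1)$ so close to their lower limits that
$$R':=\theta\Big(\frac{1+\mu}{1-\mu}\Big)^2<R,\qquad\frac{b_0^2}{1-R'}\le\frac{(\delta+\bar w)^2}{1-R},\qquad\text{where }b_0:=(1+\mu)\delta.$$
Take a solution of (5) and $g:=(1-\mu)/\theta$. After finitely many steps, the noise of the reduced plant is bounded by $\mu\delta$, and we count time from then on.

Put $b:=(1+\mu)\max\{E,\delta\}$, so that $d\le b$. By (7), $V_{k+1}-V_k\le b^2-b^2/R'$ at transmission times, and $V_{k+1}-V_k\le b^2=b_0^2$ at silent times. Let $\Sigma$ be the sum of $b^2$ over the transmission times before $N$. Then
$$(1-R')\Sigma\le R'\big((N-T_N)b_0^2+V_0\big).$$
Since $\Sigma\ge T_Nb_0^2$, we get $T_N\le R'N+V_0/b_0^2$. Moreover,
$$\sum_{k<N}d[k]^2\le\Sigma+Nb_0^2\le\frac{Nb_0^2+V_0}{1-R'}.$$
Both claims follow. ∎

### B. Adaptive observer

For large entropy, (5) can be infeasible. We then let the Lyapunov matrix and the multiplier depend on the transmissions. Assume (4), and set
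$$\rho:=\exp(-(1+h)/n),\qquad H:=6h+4.$$
Lemma III.2, applied with $\rho^2$ in place of $\rho$ and with $\varepsilon=1/2$, yields $Q$ and $G$ such that
$$A^\top QA=\rho^4(Q+G),\qquad\ln\frac{\det(Q+G)}{\det Q}=H,\qquad c_j(Q+G)^{-1}c_j^\top\le2H\quad\forall j.\tag{8}$$

The observer carries a matrix $J=J[k]\succ0$, with $J[0]=Q$. At a silent time, set $S:=1$ and $\bar J:=J+G$. If node $i$ transmits, let $S\ge1$ be the smallest solution of
$$S=1+c_i\Big(J+\frac{G}{4S}\Big)^{-1}c_i^\top,\qquad\text{and set}\qquad\bar J:=J+\frac G{4S}+c_i^\top c_i.\tag{9}$$
A solution exists because the right-hand side is continuous, bounded, and at least $1$. The update is
$$\hat x[k+1]=A\big(\hat x[k]+\bar J^{-1}c_i^\top r_i[k]\big)+Bu[k],\qquad J[k+1]=\rho^2A^{-\top}\bar JA^{-1},\tag{10}$$
again without the correction term at silent times. The term $G/(4S)$ records the information that no other residual exceeded the transmitted one.

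**Theorem III.5.** *For every system of Section II, the observer (10) is practically stable and has ℓ²-gain at most $(84n)^{36h+25}$.*

*Proof.* 1. We first derive a dissipation inequality. Let $V_k:=e[k]^\top J[k]e[k]$ and write $e[k+1]=Af$, so that $V_{k+1}=\rho^2f^\top\bar Jf$. At a transmission time, (9) gives $c_i\bar J^{-1}c_i^\top=1-1/S$. Therefore
$$f^\top\bar Jf=V_k+\frac{e^\top Ge}{4S}+w_i^2-\frac{E^2}{S}\le V_k-\frac{d^2}{4S}+2\omega^2,$$
where we used $E^2\ge d^2/2-\omega^2$. At a silent time, $f^\top\bar Jf\le V_k+d^2$ and $d\le2\omega$. In both cases,
$$\rho^{-2}V_{k+1}\le V_k-\frac{d^2}{4S}+5\omega^2.\tag{11}$$
It remains to bound $S$ from above and $J$ from below.

2. For $J,P\succ0$ and $t\ge1$, let $\psi_t(J,P):=\sum_l\ln^+(\mu_l/t)$, where the $\mu_l$ are the eigenvalues of $J^{-1}P$. This quantity is nonincreasing in $J$, and
$$\psi_t(J,P)=\min\{\ln\det Y-\ln\det J:\ Y\succeq J,\ Y\succeq P/t\}.\tag{12}$$
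To see (12), take coordinates in which $J=I$ and $P$ is diagonal. The ordered eigenvalues of any feasible $Y$ are at least $\max\{1,\mu_l/t\}$, and a diagonal $Y$ attains these values. We also use that, for $Z\succeq0$,
$$\ln\det(Y+Z)-\ln\det Y=\ln\det(I+Z^{1/2}Y^{-1}Z^{1/2})\ \text{ is nonincreasing in }Y.\tag{13}$$

Let $Y$ attain the minimum for $\psi_t(J,Q)$. If the time is silent or $t\ge4S$, then $\bar J\succeq J+G/t$. The matrix $Y+G/t$ dominates both $J+G/t$ and $(Q+G)/t$. Hence (12) and (13) give
$$\psi_t(\bar J,Q+G)\le\psi_t(J,Q).\tag{14}$$

Suppose now that node $i$ transmits and $1\le t<4S$. Put
$$J_1:=J+\frac G{4S}+\frac{c_i^\top c_i}{t}\preceq\bar J,\qquad Y_1:=Y+\frac{G+c_i^\top c_i}{t}.$$
Then $Y_1\succeq J_1$ and $Y_1\succeq(Q+G)/t$. From $Y\succeq Q/t$, (13), and (8),
$$\ln\det Y_1-\ln\det Y\le\ln\frac{\det(Q+G+c_i^\top c_i)}{\det Q}\le H+\ln(1+2H)\le3H.$$
From (9),
$$\ln\det J_1-\ln\det J\ge\ln\Big(1+\frac{S-1}t\Big)\ge\ln^+\frac St.$$
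Thus
$$\psi_t(\bar J,Q+G)\le\psi_t(J,Q)+3H-\ln^+(S/t).\tag{15}$$

3. We average over the levels $t$. Set $p:=1/(12H)\le1/48$. Let $\varphi(v):=v-1-\ln v$ for $v\ge1$, and $\varphi(v):=0$ for $0\le v\le1$. Integration by parts gives
$$\Psi(J,P):=p^2\int_1^\infty\psi_t(J,P)\,t^{p-1}dt=\sum_l\varphi(\mu_l^p).$$
At a transmission time, (14) and (15) yield
$$\Psi(\bar J,Q+G)-\Psi(J,Q)\le\frac{(4S)^p-1}{4}-\varphi(S^p)\le\frac34-\frac{S^p}{3},\tag{16}$$
because $4^p\le1.03$ and $\ln v\le0.37v$. By (14), the final bound in (16) also holds at silent times.

By (8) and (10), the eigenvalues of $J[k+1]^{-1}Q$ are $\rho^2$ times those of $\bar J^{-1}(Q+G)$. Put $\alpha:=\rho^{2p}\le\exp(-1/(36n))$. Since $\varphi$ is convex and $\varphi(0)=0$, we have $\varphi(\alpha v)\le\alpha\varphi(v)$. Hence $\Psi_k:=\Psi(J[k],Q)$ satisfies $\Psi_0=0$ and $\Psi_{k+1}\le\alpha(\Psi_k+3/4)$, so
$$\Psi_k\le\frac{3\alpha}{4(1-\alpha)}\le27n\qquad\forall k.$$
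It follows that $J[k]$ is bounded below by a fixed positive multiple of $Q$. Together with (11), this proves practical stability.

Finally, (16) and $\Psi\ge0$ give $S^p\le84n$, that is, $S\le(84n)^{72h+48}$. Summing (11) gives (3) with $\gamma=\sqrt{20}\,(84n)^{36h+24}$. ∎

### C. Lower bounds

The simplest plants already show that data-dependent scheduling is needed, that the condition $\theta_*<1$ cannot be relaxed for a common quadratic Lyapunov function, and that the gain must depend on $h$. Throughout this subsection, we take $u=0$ and $\delta=0$.

**Proposition III.6.** *Let $A=aI_n$ and $C=I_n$, where $a=\exp(h/n)>1$.*

*(a) If the TOD protocol is replaced by any schedule fixed in advance with one measurement per step, then (3) implies $\gamma\ge\sqrt n$.*

*(b) Suppose that $w=0$ and that the observer under the TOD protocol corrects $\hat x$ by an arbitrary function of $(i,r_i)$. If some positive definite quadratic form of $e$ contracts by a fixed factor $\rho^2<1$ at every step, then $\theta_*<1$.*

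*(c) If $n=1$, then (3) implies $\gamma\ge\exp h$ for every observer.*

*Proof.* (a) Applying (3) with $x[0]=0$ and $w=0$ shows that zero data produce zero estimates. Let $x[0]$ be the $j$th unit vector. Take $w[k]=-x[k]$ when node $j$ is scheduled, and $w[k]=0$ otherwise. The data are zero, so $\|e\|_N^2=\sum_{k\le N}a^{2k}$. For some $j$, we have $\|w\|_N^2\le\|e\|_N^2/n$. Let $N\to\infty$.

(b) The case $n=1$ is trivial. Otherwise, let $Q$ be the matrix of the form, let $i$ minimize $Q_{ii}$, and put $\Sigma:=\sum_{j\ne i}Q_{jj}$. Take $e_i=1$, and take $e_j=\pm t$ for $j\neq i$ with independent uniform signs and $0<t<1$. Node $i$ transmits, and the correction does not depend on the signs. Taking expectations gives $a^2t^2\Sigma\le\rho^2(Q_{ii}+t^2\Sigma)$. Since $Q_{ii}\le\Sigma/(n-1)$, letting $t\to1$ gives $a^2<n/(n-1)$, which is $\theta_*<1$.

(c) Take $x[0]=1$, $w[k]=-x[k]$ for $k<N$, and $w[N]=0$. The estimates vanish up to time $N$, so $\|e\|_N\ge a\|w\|_N$. Let $N\to\infty$. ∎

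Part (b) concerns a method of proof. We next show that the value $1/2$ is also a threshold for the actual gain.

**Definition III.7 (Local observer).** Suppose that $A$ has exactly one nonzero entry in each row and column, and that the rows of $C$ are coordinate vectors. An observer is *local* if
$$\hat x[k+1]=A\big(\hat x[k]+\kappa[k]c_i^\top\big)+Bu[k]$$
when node $i$ transmits, and it makes no correction at silent times. The scalar $\kappa[k]$ may be any function of the data received up to time $k$.

This class contains the rule that resets the measured coordinate to the received value, as well as the Kalman filter with a diagonal prior. It also contains (6) and (10) when they are built from Lemma III.2, because $G$, $Q$, and $J[k]$ are then diagonal.

**Theorem III.8.** *For every $h>1/2$, there exist $c>0$ and observable plants as in Definition III.7, with entropy $h$ and arbitrarily large $n$, such that every local observer satisfying (3) has*
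$$\gamma\ge n^{c/\ln\ln n}.$$

The idea is to make many large errors visible at the same sampling times, so that each transmission lets the others pass unnoticed.

*Proof.* 1. *Parameters and plant.* Fix a rational $\varepsilon\in(0,1/4)$ with $2h(1-2\varepsilon)>1$. Define $\zeta$ by
$$1-\exp\Big(-\frac{\varepsilon}{1-\varepsilon}\Big)=\varepsilon+2\zeta.$$
Then $\zeta>0$, because $-\ln(1-\varepsilon)<\varepsilon/(1-\varepsilon)$. Fix a rational $\eta$ with $0<\eta\le\min\{\varepsilon,\zeta^2/2\}$. Let $K$ be a large integer such that $\varepsilon K$ and $\eta K$ are integers, and put
$$m:=\varepsilon K,\qquad D:=(1-\varepsilon)K^2,\qquad T:=\eta K^2,\qquad a:=\exp(h/K),$$
$$b:=6D+1,\qquad L:=b^{K+1},\qquad L_j:=L+b^j\quad(1\le j\le K).$$

The plant consists of $K$ shift registers. Register $j$ has length $L_j$ and evolves by
$$(\xi_0,\dots,\xi_{L_j-1})\mapsto(\xi_1,\dots,\xi_{L_j-1},a\xi_0),$$
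and node $j$ measures its entry $\xi_0$. The plant is observable, all its eigenvalues lie outside the unit circle, and its entropy is $K\ln a=h$.

We say that node $j$ sees the *cell* $(j,\,k\bmod L_j)$ at time $k$. The initial values of the cells are arbitrary, and the value of a cell is multiplied by $a$ between consecutive appearances. For a local observer, the estimate of a cell is zero until that cell is transmitted.

2. *A simplex of sampling times.* For $q\in\mathbb Z_+^K$, write $|q|:=\sum_jq_j$ and
$$t(q):=k_0+(D+1)L-1-\sum_jq_jL_j,$$
where $k_0$ is a large integer. Then $t(q)\ge k_0$ if and only if $|q|\le D$. Call $q$ a *position* if $D-T\le|q|\le D$. The *line* through $q$ in direction $j$ consists of the positions that agree with $q$ outside coordinate $j$. Node $j$ sees the same cell at all times $t(q')$ with $q'$ on this line.

For integers $v_j$ with $|v_j|\le3D$, the equation $\sum_jv_jL_j=0$ forces $v=0$. Indeed, $|\sum_jv_jb^j|<L$ gives $\sum_jv_j=0$ and $\sum_jv_jb^j=0$, and balanced base-$b$ expansions are unique. Hence distinct positions have distinct times.

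Similarly, if two positions satisfy $t(q)-t(q')=lL_j$, then $|l|\le2D$, so $q$ and $q'$ agree outside coordinate $j$. Thus distinct lines have distinct cells. The appearances in $[k_0,t(q))$ of the cell of a line through $q$ occur exactly at the positions $q'$ on that line with $|q'|>|q|$.

3. *Almost all positions can be matched to lines.* Call a position *good* if at least $m$ of its coordinates are smaller than $m$, and *bad* otherwise. Join each good $q$ to its lines in the directions $j$ with $q_j<m$. Every good position has at least $m$ neighbors, and every line has at most $m$. By Hall's theorem, each good position can be assigned its own line through it, and hence its own cell.

Let $N_\ell:=\binom{\ell+K-1}{K-1}$ be the size of the layer $|q|=\ell$. Since $N_\ell/N_{\ell-1}\le\exp(K/\ell)$ and $D-T\ge(1-2\varepsilon)K^2$,
$$N_D\le N_{D-T}\exp\Big(\frac{\eta K}{1-2\varepsilon}\Big).\tag{17}$$

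To count the bad positions in a layer $\ell\in[D-T,D]$, let $\chi_1,\dots,\chi_K$ be independent with $\Pr(\chi_j=l)=(1-\nu)\nu^l$ for $l\in\mathbb Z_+$, where $\nu:=\ell/(\ell+K)$. Conditionally on $|\chi|=\ell$, the vector $\chi$ is uniform on the layer. Moreover,
$$\Pr(|\chi|=\ell)=\frac K{\ell+K}\binom{\ell+K}{K}(1-\nu)^K\nu^\ell\ge\frac{K}{(\ell+K)(\ell+K+1)}\ge\frac1{2K^3},$$
since $K$ is the mode of the binomial distribution with parameters $\ell+K$ and $1-\nu$. For large $K$,
$$\Pr(\chi_j<m)=1-\nu^m\ge1-\exp\Big(-\frac{\varepsilon}{1-\varepsilon+1/K}\Big)\ge\varepsilon+\zeta.$$
By Hoeffding's inequality, the probability that fewer than $\varepsilon K$ of the $\chi_j$ are below $m$ is at most $\exp(-2\zeta^2K)$. There are at most $K^2N_D$ positions. By (17) and the choice of $\eta$, the number of bad positions is therefore at most
$$2K^5N_D\exp(-2\zeta^2K)\le2K^5N_{D-T}\exp(-\zeta^2K)\le N_{D-T}/2\tag{18}$$
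for large $K$.

4. *Initial state and noise.* For good positions $q$, choose numbers $\alpha_q\in[1,2]$ that decrease strictly as $t(q)$ increases. Choose $x[0]$ so that the cell of $q$ has value $\alpha_q$ at its first appearance at or after $k_0$, and so that all unassigned cells vanish. At any position $q'$ on its line, the cell of $q$ then has value $\alpha_qa^{D-|q'|}$.

Set $w[k]=-Cx[k]$ for $k<k_0$, and $w[k]=0$ afterwards. Nothing is transmitted before $k_0$, and for every $N$,
$$\|w\|_N^2\le K^2N_D\cdot\frac{4}{a^2-1}\le4K^3N_D.\tag{19}$$

5. *Most cells of the last layer survive.* Say that a position $q$ *fails* if it is bad, or if its cell is transmitted before $t(q)$. If $q'$ does not fail, its cell has residual $\alpha_{q'}a^{D-|q'|}$ at time $t(q')$. Any visible cell that is assigned to a later position and has not yet been transmitted has a strictly smaller residual, so it is not transmitted at $t(q')$.

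Consequently, if a good position $q$ fails, its cell is first transmitted at a failed position $q'$ with $|q'|>|q|$. Call $q'$ the parent of $q$. Only one cell is transmitted at a time, so distinct positions have distinct parents. Following parents from a failed position always ends at a bad position, and chains that start at different positions of one layer are disjoint. By (18), at most half of the positions with $|q|=D-T$ fail.

At each of the others, $d[t(q)]\ge a^T$. Hence, for large $N$,
$$\|Ce\|_N^2\ge\tfrac12N_{D-T}\exp(2h\eta K).\tag{20}$$

6. *The gain.* The bounds (19) and (20) do not depend on $k_0$, and $x[0]\to0$ as $k_0\to\infty$. From (3) and (17),
$$\gamma^2\ge\frac1{8K^3}\exp\Big(\Big(2h-\frac1{1-2\varepsilon}\Big)\eta K\Big),$$
which grows exponentially in $K$. Finally, $\exp K\le n\le2K(6K^2)^{K+1}$, so $\ln n/\ln\ln n=O(K)$. ∎

**Remark III.9.** For the plants and observers of Definition III.7, the best gain is thus bounded independently of $n$ when $h<1/2$. When $h>1/2$, its worst case is unbounded in $n$ but at most polynomial. Theorem III.8 does not cover observers that shift the predictions of unmeasured coordinates in order to influence the arbitration.

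## IV. Numerical Example

We evaluate the bounds for the batch reactor used in [1], with $C=I$. The unstable eigenvalues of its continuous-time model are approximately $1.991$ and $0.064$. For the sampling period $\tau$, we therefore have $n=2$ and $h\approx2.055\tau$. The condition $h<1/2$ holds for $\tau\le0.243$, and $\theta_*<1$ holds for $\tau\le0.337$. Theorem III.5 gives a finite gain for every $\tau$.

For $\tau=0.01$, as in [1], Theorem III.1 gives $\gamma=2.51$. If the noise comes from rounding to two decimal places, then $\bar w=0.005$. With $\delta=0.02$, Theorem III.4 gives an observer that uses at most $11.5\%$ of the slots in the long run. These figures are values of the formulas, not simulation results. They remain valid for any other set of sensors that makes the sampled plant detectable.

## V. Conclusion

For the model-based event-triggered TOD protocol, with signals measured in the maximum norm over sensors, we bounded the ℓ²-gain and the transmission rate in terms of the entropy of the plant. Below entropy $1/2$, the gain bound depends on neither the number of sensors nor the state dimension. Above $1/2$, a gain polynomial in the number of unstable modes is attainable, while a dimension-free gain is impossible for local observers. It remains open whether nonlocal observers can remove this dependence, whether a dimension-free bound holds at $h=1/2$, and where the true growth rate lies between Theorems III.5 and III.8.

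## References

[1] M. Wakaiki, "Stability and ℓ²-gain analysis of adaptive control systems with event-triggered try-once-discard protocols," arXiv:1705.05995, 2017.

[2] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, 2002.

[3] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] D. Carnevale, A. R. Teel, and D. Nešić, "A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[5] D. B. Dačić and D. Nešić, "Quadratic stabilization of linear networked control systems via simultaneous protocol and controller design," *Automatica*, vol. 43, 2007.

[6] D. B. Dačić and D. Nešić, "Observer design for wired linear networked control systems using matrix inequalities," *Automatica*, vol. 44, 2008.

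[7] M. C. F. Donkers, W. P. M. H. Heemels, N. van de Wouw, and L. Hetel, "Stability analysis of networked control systems using a switched linear systems approach," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[8] D. Antunes, J. P. Hespanha, and C. Silvestre, "Stochastic networked control systems with dynamic protocols," *Asian J. Control*, vol. 17, 2015.

[9] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[10] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[11] L. Qiu, G. Gu, and W. Chen, "Stabilization of networked multi-input systems with channel resource allocation," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[12] S. Trimpe and R. D'Andrea, "An experimental demonstration of a distributed and event-based state estimation algorithm," in *Proc. IFAC World Congress*, 2011.

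[13] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[14] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," in *Proc. ACM STOC*, 1987.

[15] K. Jasińska, J. Kuszmaul, and G. Lee, "The semi-oblivious cup game: An imperfect information setting," arXiv:2602.18610, 2026.

[16] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, 1951.
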